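\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\fix}{\operatorname{fix}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\TM}{\mathsf{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\hO}{\widehat{\mathcal{O}}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\LARGE\bf Undecidability of Convergence at All Sizes in\\[4pt] Quartic Permutation Invariant Matrix Models}

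\vspace{1cm}
{\bf ABSTRACT}
\end{center}

The permutation invariant Gaussian model of a real $D\times D$ matrix converges exactly when four small blocks of parameters are positive definite. Its general quartic perturbation has 296 quartic couplings. We show that no algorithm can decide, from integer values of these couplings, whether the partition function converges for every $D$. The first size at which it diverges has no computable bound. When each invariant is normalised by one factor of $1/D$ per connected component of its graph, the region of couplings giving convergence at all sizes cannot even be approximated by an algorithm. For actions of degree at most three the question is decidable, so one matrix and degree four are both optimal. The proof starts from the undecidability theorem for subgroup tests of Bowen, Chapman, Lubotzky and Vidick. Its main step stores an arbitrarily large graph in the coefficients of a fixed system of quadratic equations, which use the diagonal, the row sums and the column sums of the matrix as auxiliary variables.

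\newpage
\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Permutation invariant matrix models are distributions for a real $D\times D$ matrix which are unchanged under $M_{ij}\to M_{\sigma(i)\sigma(j)}$, $\sigma\in S_D$. They were introduced in \cite{LMT} to describe matrices arising in linguistics. The invariant polynomials are labelled by directed multigraphs $G$, with loops allowed and no isolated nodes:
\begin{equation}
\cO_G(M)=\sum_{\iota:\,V(G)\to\{1,\dots,D\}}\ \prod_{(a\to b)\in E(G)}M_{\iota(a)\iota(b)}\,.
\end{equation}
There are $2$, $11$, $52$ and $296$ such graphs with one, two, three and four edges.

Ramgoolam \cite{PIGMM} solved the general Gaussian model by means of the decomposition
\begin{equation}\label{decomp}
V_D\otimes V_D=2V_0\oplus 3V_H\oplus V_2\oplus V_3
\end{equation}
into irreducible representations of $S_D$. The quadratic action splits into blocks $\Lambda_{V_0},\Lambda_H,\Lambda_{V_2},\Lambda_{V_3}$ of sizes $2,3,1,1$. For every $D\ge4$ the integral converges exactly when these blocks are positive definite. The model has since been extended and compared with data \cite{GTMDS,TwoMatrix,Finance}. The outlook of \cite{PIGMM} proposes adding the cubic and quartic invariants to the action and identifying couplings for which the integral still converges, again with the help of representation theory.

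The list of quartic graphs does not depend on $D$, so one vector of 296 numbers defines an interaction at every size. This suggests a question which comes before the search for a convergence criterion. \emph{Is there any procedure which tells us, from these 296 numbers, whether the model exists at every size?}

We prove that there is none. From any Turing machine we compute integer couplings for which the model converges at every size if the machine runs forever, and diverges at all large sizes if it halts (Theorem \ref{thm:plain}). This holds whatever the terms of lower degree, and however weak the overall strength of the quartic term. If each invariant carries a factor $1/D$ per connected component, as in multi-trace models, the same dichotomy holds on a whole cube of couplings (Theorem \ref{thm:robust}). In that normalisation the phenomenon needs no exact tuning.

The invariants $\cO_G$ are weighted homomorphism numbers, and the closest earlier results concern inequalities between such numbers. Their validity is undecidable for unweighted counts \cite{IR}, for densities \cite{HN} and for real edge weights \cite{BRW}. Nonnegativity at all sizes is also undecidable for trace polynomials in several symmetric matrices \cite{ABDR} and, by recent work of Debus and Schabert \cite{DS}, in one symmetric matrix. An undecidability result for graphs of bounded degree is in \cite{Csoka}. These results allow large graphs, high degree or many matrices, and to our knowledge none of them applies to a quartic in one matrix. Here the graphs are fixed once and for all and have four edges, the smallest possible number. For comparison, symmetric quartics in a \emph{vector}, written in normalised power sums, are described in the limit of large size by sums of squares \cite{BR}.

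Our source of undecidability is the theorem on subgroup tests of Bowen, Chapman, Lubotzky and Vidick \cite{BCLV,BCV}, which we quote. A test is an arbitrarily large combinatorial object, and the difficulty is to fit it into 296 numbers. We first turn the test into an optimisation problem over the lifts of a finite graph $H$. We then write quadratic equations of a fixed shape, in which one coefficient $\rho$ records all of $H$. Their unknowns are a symmetric matrix, an antisymmetric matrix and three vectors. A single matrix $M$ supplies all of these. The vectors come from its diagonal, its row sums and its column sums, which account for the three copies of $V_H$ in (\ref{decomp}).

Section \ref{sec:models} defines the models and states the results. Section \ref{sec:lifts} constructs $H$. Section \ref{sec:poly}, which contains the main argument, constructs a quartic polynomial that enforces lifts of $H$. Section \ref{sec:one} rewrites it in terms of the 296 invariants and proves the theorems. Three auxiliary facts are established in the appendices.

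\section{Quartic permutation invariant matrix models}\label{sec:models}

\subsection{Definition of the models}

Let $c(G)$ be the number of connected components of $G$, ignoring directions, and put $\hO_G=D^{-c(G)}\cO_G$. This is the normalisation used for products of traces, and for general graphs in \cite{Male}. For $g\in\mathbb R^{296}$ define
\begin{equation}
Q_g=\sum_G g_G\,\cO_G\,,\qquad \hQ_g=\sum_G g_G\,\hO_G\,,
\end{equation}
where $G$ runs over the graphs with four edges. The partition function is
\begin{equation}
\cZ_D=\int_{\mathbb R^{D\times D}} dM\; e^{-\cS_{\le3}(M)-\lambda_D Q(M)}\,,\qquad Q=Q_g\ \text{ or }\ \hQ_g\,.
\end{equation}
Here $\cS_{\le3}$ is any real invariant polynomial of degree at most three, whose coefficients may depend on $D$, and $\lambda_D>0$ is arbitrary.

We call $Q$ \emph{confining} if $Q(M)>0$ for every nonzero $M$ of every size. Then $\cZ_D$ and all polynomial expectation values are finite for every $D$. We call $Q$ \emph{unstable} if it takes a negative value at every sufficiently large size. At such a size the action tends to $-\infty$ in an open cone, so $\cZ_D=\infty$. Neither conclusion depends on $\cS_{\le3}$ or $\lambda_D$.

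\subsection{Statement of the results}

Turing machines are always run on the empty input.

\begin{theorem}\label{thm:plain}
There is an algorithm which computes from a Turing machine $\TM$ a vector $g\in\mathbb Z^{296}$ such that $Q_g$ is confining if $\TM$ does not halt, and unstable if $\TM$ halts.
\end{theorem}

\begin{theorem}\label{thm:robust}
There is an algorithm which computes from a Turing machine $\TM$ a vector $g\in\mathbb Z^{296}$ with the following property. For every real $g'$ with $\|g'-g\|_\infty\le1$, the normalised quartic $\hQ_{g'}$ is confining if $\TM$ does not halt, and unstable if $\TM$ halts.
\end{theorem}

Let $\cK\subset\mathbb R^{296}$ be the convex cone of couplings for which $\hQ_g$ is confining.

\begin{corollary}\label{cor}
Fix $\cS_{\le3}$ and $\lambda_D$.
\begin{itemize}
\item[(a)] In either normalisation, no algorithm decides from $g\in\mathbb Z^{296}$ whether $\cZ_D<\infty$ for all $D$. No computable function of $g$ bounds the first divergent size whenever there is one.
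\item[(b)] No algorithm computes the $\ell^\infty$ distance from an integer point to $\cK$ with error at most $1/3$. The same holds for the set of $g$ whose normalised model converges at every size.
\item[(c)] For every algorithm which lists only rational points of $\cK$, there is a cube of side $2$ inside $\cK$ containing no listed point.
\end{itemize}
\end{corollary}

\begin{proof}
The first claim in (a) is immediate. At a given size, positive definiteness of $Q$ is decidable by Tarski's theorem \cite{Tarski}. Given a computable bound, we could decide halting by testing all sizes up to the bound. In (b), the point $g$ of Theorem \ref{thm:robust} has distance $0$ if $\TM$ does not halt, and distance at least $1$ otherwise. If (c) failed, the list would meet the cube of Theorem \ref{thm:robust} exactly when $\TM$ does not halt. The non-halting machines would then be recursively enumerable, which is false.
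\end{proof}

Part (c) applies to any sound scheme of finite, mechanically checkable certificates, such as representations by sums of squares. Every such scheme misses an open set of convergent models.

\subsection{Actions of degree at most three}

\begin{proposition}
In either normalisation, it is decidable whether an action of degree at most three, with rational couplings independent of $D$, gives a convergent integral for all $D$.
\end{proposition}

\begin{proof}
The 52 cubic invariants are linearly independent for $D\ge6$ \cite{LMT}. If any cubic coupling is nonzero, the cubic part therefore takes a negative value and the integral diverges. Otherwise the integral converges exactly when the quadratic part is positive definite. The sizes $D\le3$ are checked directly. For $D\ge4$ we use the four blocks of \cite{PIGMM}. The formulae there express their entries in terms of the couplings, with coefficients rational in $D$, $\sqrt{D-1}$ and $\sqrt{D-2}$. By Tarski's theorem, the real $D\ge4$ at which positivity fails form a computable finite union of intervals with algebraic or infinite endpoints. We check whether this union contains an integer.
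\end{proof}

\section{From the halting problem to lifts of a graph}\label{sec:lifts}

Fix a Turing machine $\TM$. We say that a real function $F$ \emph{detects $\TM$ with threshold $\tau$ and gap $\gamma>0$} if $F$ takes some value $\le\tau-\gamma$ when $\TM$ halts, and all its values are $\ge\tau+\gamma$ when $\TM$ does not halt. In this section we construct a chain of such functions. Each function, with its rational threshold and gap, is computed from $\TM$.

\subsection{Fixed points of words in permutations}

An \emph{action} of a finitely generated free group is a homomorphism $\sigma$ to the permutations of a finite nonempty set $X$. A subgroup test with rational weights gives a finite set $W$ of words and a function $\varphi$ from subsets of $W$ to $\mathbb Q\cap[0,1]$. Its value on an action is
\begin{equation}
\val(\sigma)=\frac1{|X|}\sum_{x\in X}\varphi\big(\{w\in W:\sigma(w)x=x\}\big)\,.
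\end{equation}
We use the following result. It combines Theorems 7.3 and 7.4 of \cite{BCLV}, the second of which is proved in \cite{BCV}.

\begin{theorem}[Bowen, Chapman, Lubotzky, Vidick]\label{thm:BCLV}
From $\TM$ one can compute a subgroup test and a rational $\theta>0$ such that some action has value $1$ if $\TM$ halts, and every action has value at most $1-\theta$ otherwise.
\end{theorem}

Write $\fix(\pi)$ for the fraction of points fixed by a permutation $\pi$. The value of a test involves points fixed by several words at once. Appendix \ref{app:words} shows that, after adding generators, single words suffice.

\begin{lemma}\label{lem:words}
One can compute nontrivial cyclically reduced words $w_1,\dots,w_m$ and rationals $c_k$ such that $\Psi(\sigma)=\sum_k c_k\fix(\sigma(w_k))$ detects $\TM$.
\end{lemma}

\subsection{Weighted triangles in lifts}

An \emph{$N$-lift} of a simple graph replaces each vertex $a$ by $N$ vertices of \emph{type} $a$, and each edge by a perfect matching between the two types. Following the matchings around a closed walk gives a permutation, its holonomy. For a cycle $C$, let $\fix(C)$ be the fraction of points fixed by its holonomy. The lift contains $N\fix(C)$ copies of $C$ lying over $C$. The construction below uses the familiar correspondence between words in permutations and approximate coverings of a two-dimensional complex \cite{DM,CL}.

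Begin with one $4$-cycle for each generator, these cycles sharing a single base vertex. The word $w_k$ spells a closed walk $v_0,\dots,v_{n-1}$, with indices modulo $n\ge4$ and $v_{l+2}\ne v_l$. For each $k$ add the following.
\begin{itemize}
\item A new cycle $y_0,\dots,y_{n-1}$, with $y_l$ joined to $v_l$ and $v_{l+1}$. Divide it into the three arcs $(y_0,y_1)$, $(y_1,y_2)$ and $(y_2,\dots,y_{n-1},y_0)$.
\item A new \emph{marked} triangle $a_0a_1a_2$, with $a_s$ joined to every vertex of the arc starting at $y_s$.
\end{itemize}
Call the result $H_0$. Apart from the marked ones, its triangles are
\begin{equation}\label{tri}
y_lv_lv_{l+1}\,,\qquad y_{l-1}y_lv_l\,,\qquad a_syy'\ \ (yy'\text{ an edge of arc }s)\,,\qquad a_{s-1}a_sy_s\,,
\end{equation}
with $s$ taken modulo $3$. We call these \emph{connecting} triangles. Let $H_1$ be $H_0$ with a further vertex $o$ joined to all the others.

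Put $c=\max_k|c_k|$. Assign the weight $\omega_a=c_k/3$ to the marked vertices of $w_k$, the weight $-2c$ to the other vertices of $H_0$, and the weight $4c$ to $o$. The weight $\omega(\triangle)$ of a triangle is the sum over its vertices. Thus the $k$-th marked triangle has weight $c_k$, connecting triangles have weight $\le-c$, and triangles through $o$ have weight $\ge0$.

\begin{lemma}
The function $F=\sum_{\triangle}\omega(\triangle)\fix(\triangle)$ on lifts of $H_1$ detects $\TM$.
\end{lemma}

\begin{proof}
Let $F_0$ be the total weight of the connecting triangles. Given a lift, let $\sigma$ send each generator to the holonomy of its $4$-cycle. Crossing the triangles (\ref{tri}) once each, in the order listed, deforms the walk of $w_k$ into its marked triangle. Crossing $\triangle$ multiplies the holonomy by a conjugate of a holonomy of $\triangle$, and so changes the fixed fraction by at most $1-\fix(\triangle)$. Each connecting triangle contributes at least $\omega(\triangle)+c(1-\fix(\triangle))$ to $F$. Hence $F\ge F_0+\Psi(\sigma)$.

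Conversely, let $\sigma$ be given, and choose matchings on the generator cycles which realise it. Put the identity on the edges $y_lv_l$ and $a_sy_s$. Go through (\ref{tri}) in order, following each arc from its start. Each triangle then has exactly one unassigned edge, which we choose so that its holonomy is trivial. Finally, label the vertices of $H_0$ by the elements of a cyclic group, and multiply every fibre by this group. Let the edge from $o$ to $a$ translate the new factor by $a$, and let the other edges act trivially on it. Triangles through $o$ now have no fixed points, and $F=F_0+\Psi(\sigma)$.
\end{proof}

\subsection{Vertex weights as degrees}

For a simple graph $\Gamma$ with adjacency matrix $A$, and an integer $d$, define
\begin{equation}\label{J}
J(\Gamma)=\sum_{i,j}\Big((A^2)_{ij}+(\deg i+\deg j-2d)A_{ij}\Big)^2\,.
\end{equation}

\begin{proposition}\label{prop:H}
One can compute a connected simple graph $H$, a vertex $o$ of degree at least two, an integer $d$ and a rational $\tau$ such that:
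\begin{itemize}
\item[(i)] the vertices of $H$ which are not leaves have distinct degrees, and $o$ is adjacent to all the other such vertices;
\item[(ii)] the function $J(\Gamma)/N$ on $N$-lifts $\Gamma$ of $H$, $N\ge1$, detects $\TM$ with threshold $\tau$ and gap $8$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $H_1$ have $q$ vertices and $n_4$ cycles of length four. Scale $\omega$ so that its values are multiples of $q$, then add $0,1,\dots,q-1$ at the different vertices. The weights are now distinct integers. The additions change $F$ by an amount bounded independently of the scale. For a large scale, the new $F$ therefore detects $\TM$ with gap $n_4+1$ and some threshold $\tau_F$.

Choose $d$ with $d+\omega_a>q$ for all $a$. Attach leaves to each vertex $a$ of $H_1$ until its degree is $d+\omega_a$. This gives $H$, and (i) holds. Triangles and $4$-cycles in a lift of $H$ lie over triangles and $4$-cycles of $H_1$. Expand (\ref{J}), using $\Tr A^4=\sum_i\big(2(\deg i)^2-\deg i\big)+8\,\#\{4\text{-cycles}\}$. The result is
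\begin{equation}
J(\Gamma)/N=J_0+8\sum_{4\text{-cycles }C}\fix(C)+8F\,,
\end{equation}
where $J_0$ does not depend on the lift. The sum lies between $0$ and $n_4$, so (ii) holds with $\tau=J_0+8\tau_F$.
\end{proof}

\section{A quartic polynomial which enforces lifts}\label{sec:poly}

We now replace the lifts of $H$ by unconstrained real variables. A \emph{configuration} $\xi=(B,K,r,x,z)$ of size $D$ consists of a real symmetric matrix $B$ with zero diagonal, a real antisymmetric matrix $K$, and vectors $r,x,z\in\mathbb R^D$.

Informally, $B$ is the adjacency matrix of a graph, and $r$ marks the vertices of type $o$. The number $x_i$ records the degree of $i$, and at successively smaller scales the degrees of its neighbours and of their neighbours. The matrix $K$ carries $x$ along edges, and $z$ is a slack variable which keeps everything bounded. Recording a neighbourhood in one real number by linear independence is an idea familiar from the theory of graph neural networks \cite{XHLJ,BKR}. Here it has to be done with a fixed set of quadratic equations, and with an error bound uniform in $D$.

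Write $d_a$ for the degree of a vertex $a$ of $H$, and put
\begin{equation}
h=|V(H)|\,,\quad \nu=\sum_a d_a\,,\quad d_*=\max_a d_a\,,\quad R=(d_*+2)^2\,,\quad \Delta=4(R^2+1)\,.
\end{equation}
We will choose positive rational constants $\Theta,\eta,\varepsilon,\kappa$ and a rational $\rho$, in this order. We always have $\eta\le1/(8\Delta)$ and $\varepsilon\le1/2$, and we set $\delta=\varepsilon^3$. In this section, the constants implied by $O(\cdot)$ are computable from $(H,d,\tau)$ alone.

\subsection{The local equations}

Put $\chi(x)=x+\eta x^2$, $n_i=\sum_jB_{ij}^2$ and $m_i=x_i^2+n_i+\sum_jK_{ij}^2$. The \emph{error} at $i$ is
\begin{align}\label{error}
e_i={}&\sum_j\big(B_{ij}^2-B_{ij}\big)^2+\sum_j\big(K_{ij}-B_{ij}(x_j-x_i)\big)^2
+\Big(\chi(x_i)-n_i-\varepsilon\sum_jB_{ij}K_{ij}\Big)^2\nonumber\\
&+\big(z_i^2-2Rz_i+m_i\big)^2+\big(r_i^2-r_i\big)^2+r_i^2(x_i-\rho)^2\,.
\end{align}
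Call $i$ \emph{good} if $e_i\le\delta^2$, and \emph{bad} otherwise. Let $\Gamma$ be the simple graph in which $i\sim j$ when $B_{ij}>1/2$, and let $A$ be its adjacency matrix. Rows are denoted $A_i,B_i,K_i$, and $\|\cdot\|$ is the Euclidean norm.

\begin{lemma}\label{lem:good}
Every vertex satisfies $\deg i\le4R^2+4\sqrt{e_i}$. If $i$ is good, then $\deg i\le\Delta$, $|x_i|\le\Delta$, $\|B_i-A_i\|\le2\delta$, $x_j-x_i=O(1)$ for $j\sim i$, and
\begin{equation}\label{rec}
\chi(x_i)=\deg i+\varepsilon\sum_{j\sim i}(x_j-x_i)+O(\delta)\,.
\end{equation}
In particular $x_i=\deg i+O(\eta+\varepsilon)$.
\end{lemma}

\begin{proof}
Since $z^2-2Rz\ge-R^2$, we have $m_i\le R^2+\sqrt{e_i}$. Also $\deg i\le4n_i\le4m_i$. At a good vertex this bounds $\deg i$, $|x_i|$ and $\|K_i\|$ by $\Delta$. The inequality $|B_{ij}-A_{ij}|\le2|B_{ij}^2-B_{ij}|$ gives $\|B_i-A_i\|\le2\delta$. Hence
\[
n_i=\deg i+O(\delta)\,,\qquad \sum_jB_{ij}K_{ij}=\sum_{j\sim i}K_{ij}+O(\delta)\,.
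\]
For $j\sim i$ we have $B_{ij}>1/2$ and $|K_{ij}-B_{ij}(x_j-x_i)|\le\delta$. Thus $x_j-x_i=O(1)$ and $K_{ij}=x_j-x_i+O(\delta)$. The third term of (\ref{error}) now gives (\ref{rec}).
\end{proof}

\subsection{Reading a graph from one number}

On $[-2\Delta,2\Delta]$ we have $1/2\le\chi'\le3/2$, and the image of this interval contains $[-\Delta,2\Delta]$. The inverse function is
\begin{equation}
f(n)=\frac{s(n)-1}{2\eta}\,,\qquad s(n)=\sqrt{1+4\eta n}\,,\qquad f'(n)=\frac1{s(n)}\,.
\end{equation}
On the image, $f'$ and $f''$ are bounded independently of $\eta$. Also $|f(d_a)-d_a|\le\eta d_*^2\le1/2$. For small $\varepsilon$ the map
\[
(x_a)\longmapsto \Big(f\big(d_a+\varepsilon\textstyle\sum_{b\sim a}(x_b-x_a)\big)\Big)
\]
is therefore a contraction of the cube $|x_a-d_a|\le1$, $a\in V(H)$. Its fixed point $x^*$ is computable to any accuracy, and solves (\ref{rec}) on $H$ with no error term. We require
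\begin{equation}\label{rho}
|\rho-x_o^*|\le\delta\,.
\end{equation}

Call $\eta$ \emph{generic} if neither of the two families
\begin{equation}\label{families}
\big\{s(n)\big\}_{1\le n\le\Delta}\,,\qquad \Big\{\frac{s(n')}{s(n)}-1\Big\}_{1\le n,n'\le\Delta,\ n\ne n'}
\end{equation}
satisfies a nontrivial linear relation with integer coefficients of absolute value at most $\Delta^2$. Appendix \ref{app:generic} shows that arbitrarily small generic rationals can be computed. We take $\eta$ generic.

Call $i$ a \emph{root} if $|r_i|>1/2$ and all vertices within distance two of $i$ in $\Gamma$ are good. The \emph{profile} of a vertex in a graph is the multiset of the degrees of its neighbours.

\begin{lemma}\label{lem:rigid}
There is $\varepsilon_0>0$, computable from $H$ and $\eta$, such that the following holds when $\varepsilon\le\varepsilon_0$ and (\ref{rho}) is satisfied. Every root $i$ has the profile of $o$. For each non-leaf $a\ne o$ of $H$, the unique neighbour of $i$ of degree $d_a$ has the profile of $a$.
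\end{lemma}

\begin{proof}
By (\ref{rec}), $x_k=f(\deg k)+O(\varepsilon)$ for $k$ within distance two of $i$. Insert this into (\ref{rec}) at a neighbour $j$ of $i$, and expand $f$ to first order:
\[
x_j=f(\deg j)+\frac{\varepsilon}{2\eta}\sum_{k\sim j}\Big(\frac{s(\deg k)}{s(\deg j)}-1\Big)+O(\varepsilon^2)\,.
\]
The last term of (\ref{error}) and (\ref{rho}) give $x_i=x_o^*+O(\varepsilon^3)$. Equation (\ref{rec}) at $i$ becomes
\begin{equation}\label{expand}
\chi(x_o^*)=(1-\varepsilon x_o^*)\deg i+\varepsilon X_1+\varepsilon^2X_2+O(\varepsilon^3)\,,
\end{equation}
where
\[
X_1=\sum_{j\sim i}\frac{s(\deg j)-1}{2\eta}\,,\qquad
X_2=\frac1{2\eta}\sum_{j\sim i}\sum_{k\sim j}\Big(\frac{s(\deg k)}{s(\deg j)}-1\Big)\,.
\]
The same calculation applies to the vertex $o$ of $H$, with values $X_1^o,X_2^o$ and the same left hand side in (\ref{expand}). Subtracting,
\begin{equation}\label{diff}
(1-\varepsilon x_o^*)(\deg i-d_o)+\varepsilon(X_1-X_1^o)+\varepsilon^2(X_2-X_2^o)=O(\varepsilon^3)\,.
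\end{equation}
All the degrees involved are at most $\Delta$. The three differences in (\ref{diff}) thus lie in a finite computable set of algebraic numbers which does not depend on $\varepsilon$. For $\varepsilon$ below a computable bound, (\ref{diff}) forces them to vanish one after another.

By genericity of the first family in (\ref{families}), $i$ has the profile of $o$. Genericity of the second family gives the following for each pair $n\ne n'$: the number of walks $i\sim j\sim k$ with $\deg j=n$ and $\deg k=n'$ equals the corresponding number for $o$. Take $n=d_a$, where $a\ne o$ is not a leaf. By Proposition \ref{prop:H}(i) there is exactly one such $j$. It has as many neighbours of each degree $n'\ne d_a$ as $a$ has. These numbers already add up to $d_a$, because $a$ has no neighbour of its own degree. So $j$ has the profile of $a$.
\end{proof}

\subsection{The polynomial and its lower bound}

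Define
\begin{align}
Y(\xi)&=\sum_{i,j}\Big((B^2)_{ij}+(x_i+x_j-2d)B_{ij}\Big)^2\,,\qquad \cE=\sum_ie_i\,,\nonumber\\
P(\xi)&=\kappa\,\cE+Y(\xi)+\Theta\sum_in_i-(\Theta\nu+\tau)\sum_ir_i^2\,.\label{P}
\end{align}
Let $\xi$ be any configuration of any size, and let $N\ge0$ be its number of roots. We estimate the terms of $P$ in turn.

\subsubsection{Contribution from the vector $r$}

A bad vertex $j$ has $e_j>\delta^2$, so $1+\deg j=O(e_j/\delta^2)$ by Lemma \ref{lem:good}. A vertex at distance exactly two from the set of bad vertices is adjacent to a good neighbour of a bad vertex. The number of vertices within distance two of that set is therefore at most
\[
(1+\Delta)\sum_{j\text{ bad}}(1+\deg j)=O(\cE/\delta^2)\,.
\]
For these vertices we use $r_i^2\le4+e_i$, which always holds. Any other vertex is either a root, with $r_i^2=1+O(\delta)$, or has $|r_i|\le1/2$ and hence $r_i^2\le4e_i$. Thus
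\begin{equation}\label{b1}
\sum_ir_i^2\le(1+O(\delta))N+O(\cE/\delta^2)\,.
\end{equation}

\subsubsection{Contribution from the neighbourhoods of the roots}

For each root $i$ and each $a\in V(H)$ we use Lemma \ref{lem:rigid} to define a vertex $v(i,a)$ of $\Gamma$, of degree $d_a$. Set $v(i,o)=i$. For any other non-leaf $a$, let $v(i,a)$ be the neighbour of $i$ of degree $d_a$. For each non-leaf $a$, send the leaves attached to $a$ bijectively to the neighbours of $v(i,a)$ of degree one.

The map $v$ is injective. Indeed, a non-leaf $a$ is determined by the degree of $v(i,a)$. If $a\ne o$, then $i$ is the unique neighbour of $v(i,a)$ of degree $d_o$. A vertex of degree one determines its neighbour, which settles the case of leaves. Let $U$ be the image of $v$, and say that $v(i,a)$ has type $a$. All vertices of $U$ are good.

By Lemma \ref{lem:rigid}, a vertex of type $a$ has at most one neighbour in $U$ of each type $b\sim a$, and none of any other type. So the edges of $\Gamma$ inside $U$ form partial matchings between adjacent types. Completing these matchings gives an $N$-lift $\Gamma'$ of $H$ with vertex set $U$. If $N=0$, it is the empty graph.

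Let $\ell$ be the number of edges of $\Gamma$ from $U$ to its complement. Each contributes at least $1/4$ to $n_i$ at its outer end. Hence
\begin{equation}\label{b2}
\sum_in_i\ge(\nu-O(\delta))N+\ell/4\,.
\end{equation}
Let $U_0\subset U$ consist of the vertices which meet no such edge, so that $|U\setminus U_0|\le\ell$. A vertex of $U_0$ has the same neighbours in $\Gamma$ and $\Gamma'$, since it has the same degree in both. Now $(B^2)_{ij}$ is the inner product of $B_i$ and $B_j$. By Lemma \ref{lem:good}, for $i,j\in U_0$ the $(i,j)$ terms of $Y(\xi)$ and $J(\Gamma')$ differ by $O(\eta+\varepsilon)$.

The sum $J(\Gamma')$ has $O(N)$ nonzero terms. Those with an index outside $U_0$ add up to at most $C_0\ell$, where $C_0$ is computable from $H$ and $d$. All terms of $Y$ are nonnegative, so
\begin{equation}\label{b3}
Y(\xi)\ge J(\Gamma')-C_0\ell-O(\eta+\varepsilon)N\,.
\end{equation}

\subsubsection{Summing the contributions}

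Fix $\Theta\ge4C_0$ with $\Theta\nu+\tau\ge0$. This choice depends only on $(H,d,\tau)$. Inserting (\ref{b1}), (\ref{b2}) and (\ref{b3}) into (\ref{P}) gives
\[
P(\xi)\ge J(\Gamma')-\tau N-O(\eta+\varepsilon)N+\big(\kappa-O(\delta^{-2})\big)\cE\,.
\]
Choose a generic $\eta$, and then $\varepsilon\le\varepsilon_0$, so small that the coefficient $O(\eta+\varepsilon)$ is at most $1$, both here and in (\ref{upper}) below. Then choose $\kappa$ so that the coefficient of $\cE$ is nonnegative. For every $\rho$ satisfying (\ref{rho}) we obtain $P(\xi)\ge J(\Gamma')-(\tau+1)N$. By Proposition \ref{prop:H},
\begin{equation}\label{sound}
\TM\text{ does not halt}\quad\Longrightarrow\quad P(\xi)\ge0\ \text{ for all configurations of all sizes.}
\end{equation}

\subsection{The value on a lift}\label{sec:value}

Given vectors $\tilde x,\tilde z$ indexed by $V(H)$, set $\rho=\tilde x_o$. Any $N$-lift $\Gamma$ of $H$ then defines a configuration $\xi_\Gamma$. Let $B$ be the adjacency matrix of $\Gamma$ and $r$ the indicator of type $o$. Put $x_i=\tilde x_a$ and $z_i=\tilde z_a$ on type $a$, and $K_{ij}=B_{ij}(x_j-x_i)$. The numbers $m_i$ and $e_i$ depend only on the type $a$ of $i$, and not on the lift. We denote them $m_a$ and $e_a$.

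For $\tilde x=x^*$ we have $m_a\le(d_*+1)^3+d_*<R^2$. With $\tilde z_a=R-\sqrt{R^2-m_a}$, all errors then vanish. By continuity we can compute \emph{rational} $\tilde x,\tilde z$ with $\|\tilde x-x^*\|_\infty\le\delta$ and $\kappa\sum_ae_a\le1$. We fix these, which also fixes $\rho$ in accordance with (\ref{rho}).

On $\xi_\Gamma$ the terms proportional to $\Theta$ cancel. Also $\tilde x_a=d_a+O(\eta+\varepsilon)$. Therefore
\begin{equation}\label{upper}
P(\xi_\Gamma)\le N+J(\Gamma)+O(\eta+\varepsilon)N-\tau N\le J(\Gamma)-(\tau-2)N\,.
\end{equation}
If $\TM$ halts, Proposition \ref{prop:H} gives a lift with $P(\xi_\Gamma)\le-6N$. By taking disjoint copies, $N$ can be made arbitrarily large.

\section{Reduction to the quartic invariants of one matrix}\label{sec:one}

\subsection{Two matrices and three vectors from one matrix}

\begin{proposition}\label{prop:one}
From $\TM$ one can compute positive integers $h,L$ and a polynomial $P=P_2+P_3+P_4$, where $P_k$ is a combination of invariants of connected graphs with $k$ edges, with rational coefficients independent of $D$, such that:
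\begin{itemize}
\item[(i)] if $\TM$ does not halt, then $P(M)\ge0$ for all real matrices of all sizes;
\item[(ii)] if $\TM$ halts, there is a matrix $M$, of some size $D$, with $\Tr M=D$ and $P(M)\le-D/h$, each of whose rows and columns has $\ell^1$ norm at most $L$.
\end{itemize}
\end{proposition}

\begin{proof}
Define a configuration $\xi(M)$ as follows. Let $B$ be the symmetric part of $M$ with its diagonal set to zero, and let $K$ be the antisymmetric part. Put
\begin{equation}
r_i=\frac{M_{ii}}h\,,\qquad x_i=\sum_jM_{ij}-\alpha r_i\,,\qquad z_i=\sum_jM_{ji}-\beta r_i\,,
\end{equation}
where $\alpha=\nu+h-\sum_a\tilde x_a$ and $\beta=\nu+h-\sum_a\tilde z_a$. Let $P(M)=P(\xi(M))$.

The polynomial (\ref{P}) is a linear combination of squares of expressions of degree at most two with no constant term. After expansion, all summation indices in each monomial are linked by factors of $M$, or identified by the removal of the diagonal. So $P(M)$ has the stated form, and (i) follows from (\ref{sound}).

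For (ii), take the configuration $\xi_\Gamma=(B,K,r,x,z)$ of Section \ref{sec:value}, of size $D=hN$. Put $M_0=B+K+h\operatorname{diag}(r)$. This matrix reproduces $B,K,r$, and has trace $D$. Its entries add up to $(\nu+h)N$. By the choice of $\alpha$ and $\beta$, the vectors $u=x-x(M_0)$ and $v=z-z(M_0)$ each have sum zero. Their entries depend only on the type, and not on the lift. Define
\begin{equation}
M_{ij}=(M_0)_{ij}+\frac{u_i+v_j}D\,.
\end{equation}
The correction adds $u$ to the row sums and $v$ to the column sums, and preserves the trace. The $\ell^1$ norms of the rows and columns have a computable bound $L$ independent of the lift.

With all constants now fixed, every coordinate of $\xi(M)-\xi_\Gamma$ is $O(1/D)$. The rows of $B$ and $K$ have boundedly many nonzero entries, so each expression that is squared in $P$ also changes by $O(1/D)$. There are $O(D^2)$ such expressions. At $\xi_\Gamma$ they are bounded, and only $O(D)$ of them are nonzero. Hence $P(M)\le-6N+O(1)$. For large $N$ this is at most $-N=-D/h$.
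\end{proof}

Put $t=\Tr M$, the invariant of a single loop, and $\hat t=t/D$. Let $g^0\in\mathbb Q^{296}$ be the vector of graph coefficients of $t^2P_2+tP_3+P_4$. Since the graphs in $P_k$ are connected, for $t\ne0$ we have
\begin{equation}\label{homog}
Q_{g^0}(M)=t^4P(M/t)\,,\qquad \hQ_{g^0}(M)=D^{-1}\,\hat t^{\,4}P(M/\hat t\,)\,.
\end{equation}
If $\TM$ does not halt, both quartics are nonnegative for $t\ne0$, and hence everywhere by continuity.

\subsection{Proof of Theorem \ref{thm:plain}}

Take
\begin{equation}
Q(M)=Q_{g^0}(M)+\frac1{2hL^4}\sum_{i,j}M_{ij}^4\,.
\end{equation}
If $\TM$ does not halt, $Q$ is confining. If $\TM$ halts, take $M$ from Proposition \ref{prop:one}(ii), so that $\sum M_{ij}^4\le DL^4$. The matrix $M'=M\oplus\frac{1-D}kI_k$ has trace $1$. Invariants of connected graphs are additive under direct sums, and those with at least two edges tend to zero on the second block as $k\to\infty$. By (\ref{homog}),
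\[
\lim_{k\to\infty}Q(M')=P(M)+\frac1{2hL^4}\sum_{i,j}M_{ij}^4\le-\frac D{2h}\,.
\]
So $Q$ takes a negative value at some size. Adding zero rows and columns changes no $\cO_G$, so $Q$ is unstable. Clearing denominators gives $g$. \qed

\subsection{Proof of Theorem \ref{thm:robust}}

Appendix \ref{app:dominate} gives a fixed $g^1\in\mathbb Q^{296}$ such that, at all sizes,
\begin{equation}\label{dominate}
\hQ_{g^1}(M)\ge\sum_G\big|\hO_G(M)\big|\,.
\end{equation}
Choose a rational $\vartheta>0$ with $\vartheta L^4(2\|g^1\|_1+296)<1/h$. Consider any $g'$ within $\ell^\infty$ distance $\vartheta$ of $g^0+2\vartheta g^1$. If $\TM$ does not halt, then
\[
\hQ_{g'}\ge\vartheta\sum_G|\hO_G|\ge\frac\vartheta D\sum_{i,j}M_{ij}^4\,,
\]
so $\hQ_{g'}$ is confining.

If $\TM$ halts, take $M$ from Proposition \ref{prop:one}(ii). It has $\hat t=1$, so $\hQ_{g^0}(M)\le-1/h$. A connected graph with $k$ edges has $|\cO_G(M)|\le DL^k$. To see this, bound each edge outside a spanning tree by $L$, and sum over the tree starting from its leaves. Thus $|\hO_G(M)|\le L^4$ for all 296 graphs, and the choice of $\vartheta$ gives $\hQ_{g'}(M)<0$.

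At a large size $D'$, take the direct sum of $\lfloor D'/D\rfloor$ copies of $M$ and a zero block. Its normalised invariants tend to those of $M$ as $D'\to\infty$. Hence $\hQ_{g'}$ is unstable. Multiplying $g^0+2\vartheta g^1$ by a common denominator larger than $1/\vartheta$ gives $g$. \qed

\section{Summary and Outlook}

Convergence of the permutation invariant one-matrix model at all sizes is decidable for actions of degree at most three, and undecidable in degree four. In the normalisation with a factor $1/D$ per component, the convergence region cannot be approximated by an algorithm. So the block conditions of \cite{PIGMM} have no effective quartic analogue which settles all sizes at once.

Positivity at any one size remains decidable, and there are many sufficient conditions valid at all sizes, such as those following from (\ref{dominate}). Corollary \ref{cor} shows that no recursively enumerable family of checkable conditions can fill the cone $\cK$, even approximately.

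The couplings we construct have very large ratios, and we have not tried to minimise the number of graphs used. It would be interesting to find the smallest undecidable subfamily of the 296 invariants. The proof uses the antisymmetric part of $M$ and all three copies of $V_H$. It therefore leaves open the quartic model for symmetric matrices with vanishing diagonal, whose Gaussian version appears in \cite{Finance} and which contains only one copy of $V_H$.

\appendix

\section{From subgroup tests to fixed points of single words}\label{app:words}

We prove Lemma \ref{lem:words}. Take the test of Theorem \ref{thm:BCLV}. We suppress $\sigma$ from the notation, write $\Fix w$ for the set of fixed points of $w$, and let $\mu$ be the uniform probability measure on $X$. M\"obius inversion of $\varphi$ gives rationals $b_I$ with
\[
\val=\sum_{I\subset W}b_I\;\mu\Big(\bigcap_{w\in I}\Fix w\Big)\,.
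\]
Put $b=\sum_I|b_I|$ and $b'=(2|W|+1)b$. Choose an integer $p\ge\max(2,4b'/\theta)$. Order $W$, add a new generator $t_w$ for each $w\in W$, and define on actions of the enlarged free group
\begin{align*}
E_I&=p^{-|I|}\sum_{k\in\{1,\dots,p\}^I}\fix\Big(\prod_{w\in I}t_w^{k_w}\Big)\,,\\
E'&=\sum_w\Big(\fix(w)+\fix(t_w)-\frac2p\sum_{k=1}^p\fix(wt_w^k)\Big)\,,\\
E''&=\sum_w\sum_{k=2}^{p-1}\big(\fix(t_w^k)-\fix(t_w)\big)\,.
\end{align*}

The fraction of points which lie on a cycle of length between $2$ and $p-1$ of some $t_w$ is at most $E''$. Let $x$ be any other point. If $t_w$ moves $x$, the points $t_w^kx$ with $1\le k\le p$ are distinct. Suppose some $t_w$ with $w\in I$ moves $x$, and consider the first such factor to act in the product defining $E_I$. With the other exponents fixed, at most one value of its exponent makes the product fix $x$. The same argument applies to $wt_w^k$. Consequently
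\begin{align*}
0&\le E_I-\mu\Big(\bigcap_{w\in I}\Fix t_w\Big)\le\frac1p+E''\,,\\
0&\le\frac1p\sum_{k=1}^p\fix(wt_w^k)-\mu(\Fix w\cap\Fix t_w)\le\frac1p+E''\,.
\end{align*}
By the second line, the measures of the symmetric differences of $\Fix w$ and $\Fix t_w$ add up to at most $E'+2|W|(1/p+E'')$. Combining this with the first line,
\begin{equation}
\Phi:=\sum_Ib_IE_I-bE'-b'E''\le\val+\frac{b'}p\le\val+\frac\theta4\,.
\end{equation}

Conversely, extend an action of the original group to $X\times\mathbb Z/p$, trivially on the second factor. Let $t_w$ fix $(x,y)$ when $w$ fixes $x$, and send it to $(x,y+1)$ otherwise. Then $E''=0$ and $\Fix t_w=\Fix w$, so $E'\le0$. This gives $\Phi\ge\val-b/p\ge\val-\theta/4$.

Thus $-\Phi$ detects $\TM$ with threshold $\theta/2-1$ and gap $\theta/4$. It is a rational combination of fixed fractions of words. Cyclic reduction does not change these fractions, and deleting trivial words only shifts the threshold. \qed

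\section{Linear independence of the square roots}\label{app:generic}

Regard the members of (\ref{families}) as functions of $\eta$. Analytic continuation around $\eta=-1/(4n)$ changes the sign of $s(n)$ and of no other $s(n')$. A linear relation which holds identically must survive all these sign changes. Its terms proportional to each $s(n)$, or to each product $s(n)s(n')$ with $n\ne n'$, therefore vanish separately. This proves independence of the first family. In the second family the terms belonging to $\{n,n'\}$ are
\[
a\,\frac{s(n')}{s(n)}+a'\,\frac{s(n)}{s(n')}=s(n)s(n')\Big(\frac a{1+4\eta n}+\frac{a'}{1+4\eta n'}\Big)\,,
\]
and this vanishes identically only if $a=a'=0$.

Each of the finitely many combinations in the definition of genericity is thus a nonzero algebraic function, analytic for $\eta>0$, and has finitely many zeros. Whether it vanishes at a given rational is decidable. A search finds a generic rational below any given positive bound.

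\section{A quartic invariant which dominates all the others}\label{app:dominate}

To obtain (\ref{dominate}) it is enough to bound each $|\hO_G|$ by a rational combination of normalised quartic invariants, and then to sum over $G$. There are three cases.

Suppose $G$ is connected. Say that two edges are adjacent if they share a node. This defines a connected graph on the four edges. It is not a star, because among three edges meeting a given edge, two meet it at the same node. Every other connected graph on four vertices has a perfect matching. So $G$ is the union of two connected subgraphs with two edges each. Let $\mathbf i$ denote the indices of their common nodes, and let $f_1(\mathbf i),f_2(\mathbf i)$ be their monomials summed over the remaining indices. Then
\[
|\hO_G|=\frac1D\Big|\sum_{\mathbf i}f_1f_2\Big|\le\frac1{2D}\sum_{\mathbf i}\big(f_1^2+f_2^2\big)\,.
\]
Each of the two sums on the right is the invariant of a connected graph with four edges.

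Suppose the components of $G$ have three edges and one edge. Split the first into two adjacent edges and a remaining edge, giving $f_1$ and $f_2$ as before. Let $l$ be the normalised invariant of the other component. Then $|\hO_G|\le\frac1{2D}\sum_{\mathbf i}(f_1^2+l^2f_2^2)$, which is again a combination of normalised quartic invariants.

In all remaining cases $G$ is a disjoint union of two graphs $G_1,G_2$ with two edges each, and $|\hO_G|\le\frac12(\hO_{G_1}^2+\hO_{G_2}^2)$.

\end{document}
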